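# A logarithmic incompatibility boundary between cohesion and separation of communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a community partition can always be right in the obvious cases. Call two sets of nodes *loosely linked* if the weight between them is at most $\epsilon$ times the internal weight of the lighter one, and *tightly linked* if it exceeds $\delta$ times that weight. We prove that if $\delta/\epsilon\le\log_4N-3/2$, then some connected weighted graph on $N$ nodes has no partition that avoids both a community made of two loosely linked sets and two tightly linked communities. This obstruction applies to every detection method.

We then construct a continuous, scale-invariant, 0-local and consistent quality function whose optimal partitions avoid both defects on all $N$-node graphs without isolated nodes, provided $\delta/\epsilon\ge(1+\delta)(\log_4(N\ln N)+4)$. The infimum of the workable ratios is thus asymptotic to $\log_4N$. For $N\ge4$, no function affine in the weights achieves this for any ratio. If $\epsilon$ decreases with the size $n$ of the smaller set, a single function works for all $N$, up to a constant factor in $\epsilon$, exactly when $\sum\epsilon(n)/n$ converges. When volumes replace internal weights and $\delta<1/2$, we locate the boundary up to an additive constant.

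## 1. Introduction

Axioms for community detection usually prescribe how the output should react when the graph is modified. Kleinberg [1] showed that three such axioms contradict each other. Van Laarhoven and Marchiori [2] studied their analogues for value functions, which give a score to each partition, and Browet, Hendrickx and Sarlette [3] determined how little must be relaxed to remove the contradiction.

In particular, [3] constructs a function $f_A$ that is continuous, scale-invariant, consistent, and rich up to a restriction on singletons. It is also *0-local*: the decision to split a community in two depends only on the subgraph that the community induces. The authors find that functions with all these properties may still return poor partitions, and they call for further compatible axioms. They also note a tension between 0-locality and the requirement of Radicchi et al. [4] that a community have more weight inside than towards the rest of the graph.

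Now 0-locality says which data a splitting decision may use, but not what the decision should be. We ask whether it can at least be right in the obvious cases. Fix two thresholds $\epsilon$ and $\delta$, and compare the weight between two sets with the internal weight of the lighter one. Two requirements suggest themselves:

- **Cohesion:** two sets for which this ratio is at most $\epsilon$ should not together form a community.
- **Separation:** two sets for which it exceeds $\delta$ should not be two distinct communities.

Each is trivial to meet alone. Both are scale-invariant, and both involve only the subgraph induced by the two sets. Nothing is demanded between the thresholds, so one might expect a large constant ratio $\delta/\epsilon$ to leave enough room.

We show that no constant does, and that the ratio needed on $N$ nodes is asymptotically $\log_4N$. Our first result (Section 3) is an explicit graph on which every partition violates one of the requirements when the ratio is smaller. Unlike the impossibility results of [1, 3], it compares no two graphs and assumes nothing about the method.

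Our second result (Section 4) is that this boundary can be reached, to leading order and for small $\delta$, by a 0-local, scale-invariant and consistent value function. We obtain it from $f_A$ by replacing the cardinality of a community with an effective size seen from each node. Some such nonlinear change is unavoidable, as affine functions fail for all thresholds. Section 5 treats the variant based on volumes, where the boundary is $\log_4N+O(1)$ for every $\delta<1/2$.

Related requirements have appeared before. Separation with $\delta=2$ is the "most weak" community definition of Hu et al. [5], and the need for cohesion as well is argued in [6]. Modularity and the constant Potts model satisfy analogues of both requirements with no gap at all [7, 8], but their thresholds are respectively non-local and not scale-invariant. Lancichinetti and Fortunato [9] showed that multiresolution modularity can wrongly merge and wrongly split in the same graph. Felzenszwalb and Huttenlocher [10] obtain segmentations that are neither too fine nor too coarse. They define the second notion through the first, so that existence is automatic.

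The closest mathematical work concerns expander decompositions. Kannan, Vempala and Vetta [11] partition a graph into parts of conductance $\epsilon$ while cutting an $O(\epsilon\log N)$ fraction of the *total* weight. The hypercube shows that the logarithm is needed [12], and [13] gives recent algorithms. Oveis Gharan and Trevisan [14], and recently Sun, Zhang and Zhou [15], bound the whole boundary of each part, with losses that grow with the number of parts.

Separation is instead a condition on each *pair* of parts, and the hypercube is no obstruction to it (Remark R3). From this literature we borrow potentials of the form $x\log x$, graphs without expanding subgraphs [12, 16], and a summability condition that goes back to Komlós and Szemerédi [17]. To our knowledge, the pairwise impossibility, its sharp constant, and its attainment by an axiomatic value function are new.

## 2. Properties of partitions and quality functions

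We work in the setting of [3]. A graph on the node set $V$, with $|V|=N\ge2$, is given by symmetric weights $W_{ij}\ge0$ with $W_{ii}=0$. A partition $\sigma$ has communities $c_1,c_2,\dots$. The strength of node $i$ is $s_i=\sum_jW_{ij}$, and $s_i^{int}$ is the part of this sum that lies in the community of $i$. A value function gives a score $f(W,\sigma)$ to each partition, and a partition is optimal if it maximizes this score.

We use the properties of [3] in the following strong forms, each of which implies the version stated there.

- *Continuity:* $f(\cdot,\sigma)$ is continuous.
- *Scale invariance:* $f(\alpha W,\sigma)=\alpha f(W,\sigma)$ for $\alpha>0$.
- *0-locality:* $f$ is a sum over communities of terms that depend only on the induced subgraphs.
- *Consistency:* raising weights inside communities, or lowering weights between them, does not decrease $f$.
- *Richness for a set $\Sigma$:* every $\sigma\in\Sigma$ is the unique optimal partition of some graph.

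For disjoint nonempty sets $X,Y$, let $w(X)$ be the total weight of the edges inside $X$, and $w(X,Y)$ that of the edges between $X$ and $Y$. Write
$$\mu(X,Y)=\min\{w(X),w(Y)\}.$$
The *thresholds* are a number $\delta>0$ and a positive nonincreasing sequence $\epsilon(1),\epsilon(2),\dots$. The main case is that of a constant sequence, which we write $\epsilon$. We say that $X$ and $Y$ are

- *loosely linked* if $w(X,Y)\le\epsilon(\min\{|X|,|Y|\})\,\mu(X,Y)$;
- *tightly linked* if $w(X,Y)>\delta\,\mu(X,Y)$.

**Property 1 (Cohesion).** *No community is the union of two loosely linked sets.*

**Property 2 (Separation).** *No two communities are tightly linked.*

A partition with both properties is *acceptable*. Our additional axiom for value functions is the following.

**Property 3 (Soundness).** *On every graph without isolated nodes, all optimal partitions are acceptable.*

A *leaf* is a node with exactly one neighbor. The next observation will be used repeatedly.

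**Lemma 1.** *In an acceptable partition, every community is connected, and every leaf is in the community of its neighbor.*

*Proof.* A disconnected community is the union of two sets with $w(X,Y)=0$, and these are loosely linked. A leaf separated from its neighbor must therefore be a singleton. Its internal weight is then zero, so it is tightly linked to the community of its neighbor. ∎

**Remarks.** Three comments clarify the scope of these properties.

**R1.** Soundness implies richness for the partitions without singletons. Given such a partition, put a spanning star on each community. By Lemma 1 no other partition can be acceptable.

For a continuous sound function, no larger richness set is possible. A unique optimum persists when all weights are made slightly positive, and a singleton is then tightly linked to every other community.

**R2.** Separation cannot be replaced by the non-local condition $w(C,V\setminus C)\le\delta w(C)$ in the style of [4] without a far larger gap. The following example is adapted from [14, Example 1.10]. Take $k+1$ disjoint edges of weight 1. Join one node of the first edge to one node of each other edge, with weight $\epsilon$.

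As in Lemma 1, communities must be unions of the unit edges. If the first edge is alone, it violates the condition as soon as $k\epsilon>\delta$. Otherwise its community is not cohesive. So that condition requires $\delta/\epsilon\ge k=N/2-1$.

**R3.** The hypercube has acceptable partitions with no real gap. Partition it into parallel subcubes of dimension $k$. Any split of a subcube has $w(X,Y)\ge\min\{|X|,|Y|\}\ge\frac2k\mu(X,Y)$, while two subcubes have $w(X,Y)\le\frac2k\mu(X,Y)$. The partition is thus acceptable whenever $\epsilon<2/k\le\delta$, whatever the dimension of the cube.

## 3. Impossibility results

We give two obstructions. The first concerns the partitions themselves. The second concerns the affine value functions, which include most of those considered in [3].

### 3.1 A graph without acceptable partitions

**Theorem 1.** *Let $d\ge1$ and suppose that*
$$\delta<\frac12\sum_{j=1}^d\epsilon(2^j).$$
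*Then some connected graph on $2^{d+1}+2$ nodes has no acceptable partition. If $\epsilon$ is constant, such a graph exists on $N$ nodes whenever $\delta/\epsilon\le\log_4N-3/2$.*

For instance, 18 nodes suffice when $\delta=\epsilon$. The idea is that no community can form away from one hub node, while the community of the hub must absorb all other nodes in turn, and is then not cohesive. The links we use are those of the Chord network [18], without the wrap-around.

*Proof.* Let $n=2^d$. Take nodes $0,1,\dots,n-1$ and a hub $h$. Give each node $t$ a private leaf, attached with weight 1, and call this pair the *block* of $t$. Give $h$ a private leaf attached with weight $n$.

For every $t$ and every $j\in\{1,\dots,d\}$, add a *link* of weight $\epsilon(2^j)/2$ from $t$ to $t-2^{d-j}$. If this number is negative, the link goes to $h$ instead, and the weights of parallel links are added. We call these $d$ links the *backward links* of $t$. Their total weight exceeds $\delta$. The resulting graph is connected.

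Suppose that $\sigma$ is acceptable, and let $H$ be the community of $h$. By Lemma 1, every leaf is with its neighbor.

*Step 1: every community other than $H$ is a single block.* Suppose that such a community consists of the blocks of a set $U\subseteq\{0,\dots,n-1\}$ with $|U|\ge2$. Let $2^{d-j}$ be the largest power of two that divides all differences of elements of $U$, so that $1\le j\le d$.

Then $U$ meets exactly two residue classes modulo $2^{d-j+1}$. They divide $U$ into sets $U_0$ and $U_1$, each with at most $2^{j-1}$ elements. Let $X$ and $Y$ be the corresponding unions of blocks. We have $|X|,|Y|\le2^j$ and $\mu(X,Y)\ge\min\{|U_0|,|U_1|\}$.

An element of $U_0$ and an element of $U_1$ differ by an odd multiple of $2^{d-j}$. Hence only links of length $2^{d-j}$ join $X$ to $Y$. Each node has at most two such links, so
$$w(X,Y)\le\epsilon(2^j)\min\{|U_0|,|U_1|\}\le\epsilon(\min\{|X|,|Y|\})\,\mu(X,Y).$$
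This contradicts cohesion.

*Step 2: $H=V$.* Otherwise, let $t$ be the smallest node outside $H$. By Step 1 its community is its block, which has internal weight 1. All backward links of $t$ end in $H$, and their total weight exceeds $\delta$. This contradicts separation.

*Step 3: $V$ is not cohesive.* Let $X$ consist of $h$ and its leaf, and let $Y=V\setminus X$. Then $\mu(X,Y)=n$ and
$$w(X,Y)=\frac12\sum_{j=1}^d2^{d-j}\epsilon(2^j)<\epsilon(2)\,n .$$
So $X$ and $Y$ are loosely linked, and no acceptable partition exists.

For constant $\epsilon$, we may give $h$ additional leaves and include them in $X$ in Step 3. The argument then applies to every $N\ge2^{d+1}+2$. Suppose that $\delta/\epsilon\le\log_4N-3/2$, so that $N>8$, and take the largest $d$ with $2^{d+1}+2\le N$. Then $N<2^{d+3}$, which gives $\delta/\epsilon<d/2$ as required. ∎

The obstruction is not an artifact of the weights. For $\delta\le2$ and constant $\epsilon\le1$, Appendix B gives an unweighted example with $O(4^{\delta/\epsilon}/\epsilon)$ nodes.

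### 3.2 Impossibility due to linearity

Even when acceptable partitions exist, a value function need not select them.

**Theorem 2.** *Let $N\ge4$. Whatever the thresholds, no value function such that each $f(\cdot,\sigma)$ is affine in the weights is sound.*

This covers the functions $f_A$ and $f_B$ of [3], modularity density, and the constant Potts model.

*Proof.* Write $f(W,\sigma)=b_\sigma+\sum_{i<j}M_\sigma(ij)W_{ij}$, and suppose that $f$ is sound. Let $\sigma^g$ be the partition with a single community. By Lemma 1, $\sigma^g$ is optimal on every spanning star with positive weights.

Letting all the weights of a star tend to zero gives $b_{\sigma^g}\ge b_\sigma$ for all $\sigma$. Taking a star centered at $i$ and letting $W_{ij}$ alone tend to infinity gives $M_{\sigma^g}(ij)\ge M_\sigma(ij)$. Hence $\sigma^g$ is optimal on every graph. This includes a disjoint union of two stars, on which $\sigma^g$ is not cohesive. ∎

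## 4. A new value function

We now show that soundness is compatible with the properties of Section 2 once the ratio is large enough.

### 4.1 Effective sizes instead of cardinalities

Recall from [3] that
$$f_A(W,\sigma)=\sum_k\sum_{i\in c_k}\frac{s_i^{int}}{R(|c_k|)}$$
for an increasing function $R$. Adding a very light node to a heavy community lowers the contribution of all its members, so $f_A$ may refuse an obvious merge. We therefore replace $|c_k|$ by
$$u_i=\frac{\sum_{j\in c_k}s_j^{int}}{s_i^{int}},$$
the size of the community measured in units of node $i$. This equals $|c_k|$ when all internal strengths in $c_k$ are equal and positive, but a very light node hardly changes the $u_i$ of the others.

Let $\eta:[1,\infty)\to(0,1)$ be continuous, convex and strictly decreasing, and suppose that
$$\rho=\int_1^\infty\frac{\eta(y)}y\,dy<\infty .$$
Put $\eta_1=\eta(1)$, and define
$$r(u)=1+\int_u^\infty\frac{\eta(y)}y\,dy,\qquad f_D(W,\sigma)=\sum_{i:\,s_i^{int}>0}s_i^{int}\,r(u_i).\tag{1}$$
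Here $r$ plays the role of $1/R$.

**Theorem 3.** *The function $f_D$ is continuous, scale-invariant, 0-local, consistent, and rich for the partitions without singletons. It is sound on $N$ nodes whenever*
$$\delta\ge\frac{\rho+\eta_1}{1-\eta_1}\qquad\text{and}\qquad\epsilon(a)\le\frac{(\eta(2a)+\eta(2b))\ln2}{1+\rho+\eta_1}\tag{2}$$
*for all integers $1\le a\le b$ with $a+b\le N$.*

More precisely, under (2) every merge of two tightly linked communities strictly increases $f_D$. So does every split of a community into two loosely linked sets of positive internal weight. Such moves therefore cannot cycle, in whatever order they are made.

For a nonnegative vector $z$, let $\|z\|=\sum_iz_i$ and
$$\Gamma(z)=\sum_{i:\,z_i>0}z_i\,r(\|z\|/z_i).$$
The proof rests on the following estimates, which are established in Appendix A.

**Lemma 2.** *The function $\Gamma$ is continuous and positively homogeneous, and $\|z\|\le\Gamma(z)\le(1+\rho)\|z\|$. Moreover:*

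*(i) if $z\le z'$ coordinatewise, then*
$$(1-\eta_1)\|z'-z\|\le\Gamma(z')-\Gamma(z)\le(1+\rho+\eta_1)\|z'-z\|;$$

*(ii) if $z$ and $z'$ are nonzero and are supported on disjoint sets $X$ and $Y$, then*
$$\Gamma(z)+\Gamma(z')-\Gamma(z+z')>\big(\eta(2|X|)+\eta(2|Y|)\big)\min\{\|z\|,\|z'\|\}\ln2 .$$

*Proof of Theorem 3.* For $C\subseteq V$, let $s^C$ be the vector of strengths in the subgraph induced by $C$, extended by zero. Then $\|s^C\|=2w(C)$ and $f_D=\sum_k\Gamma(s^{c_k})$. This gives 0-locality, and Lemma 2 gives continuity and scale invariance. Consistency holds because $\Gamma$ is increasing and the weights between communities do not appear in $f_D$.

Let $X,Y$ be disjoint and nonempty with $w(X)\le w(Y)$, and write $\mu=w(X)$ and $x=w(X,Y)$. Merging $X$ and $Y$ changes the value by
$$\Delta=\Gamma(s^{X\cup Y})-\Gamma(s^X)-\Gamma(s^Y).$$

We have $s^{X\cup Y}\ge s^Y$, and the difference has total $2\mu+2x$. By (i) and the bound $\Gamma(s^X)\le2(1+\rho)\mu$,
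$$\Delta\ge2\big[(1-\eta_1)x-(\rho+\eta_1)\mu\big].$$
By (2), this is positive if $X$ and $Y$ are tightly linked.

We also have $s^{X\cup Y}\ge s^X+s^Y$, and here the difference has total $2x$. If $\mu>0$, then (i) and (ii) give
$$\Delta<2\big[(1+\rho+\eta_1)x-\big(\eta(2|X|)+\eta(2|Y|)\big)\mu\ln2\big].$$
By (2), $\Delta$ is then negative if $X$ and $Y$ are loosely linked.

It remains to treat a community $X\cup Y$ whose parts are loosely linked with $\mu=0$, so that $x=0$. Any node $i\in X$ then has $s_i^{int}=0$, and making it a singleton leaves $f_D$ unchanged. If $i$ is not isolated, this singleton is tightly linked to the community of one of its neighbors, and merging them increases $f_D$.

Thus, on a graph without isolated nodes, every unacceptable partition can be strictly improved. This proves soundness. Thresholds satisfying (2) exist for every $\eta$, so richness follows from Remark R1. ∎

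**Remark.** The optimal partitions also meet a global bound like that of [11]. The one-community partition has value at least $2w(V)$, while any $\sigma$ has value at most $2(1+\rho)\sum_kw(c_k)$. At an optimum, the total weight between communities is therefore at most $\rho\le\delta$ times the total weight inside them.

### 4.2 A fixed number of nodes

We first choose $\eta$ so as to match Theorem 1 for constant $\epsilon$.

**Theorem 4.** *Let $N\ge3$, and let $\epsilon$ be constant with*
$$\delta/\epsilon\ge(1+\delta)\big(\log_4(N\ln N)+4\big).$$
*Put $T=N\ln N$, $L=1+\ln(1+T)$ and $\lambda=\delta/(L+\delta)$. Then the function $f_D$ with*
$$r(u)=1+\lambda\ln(1+T/u)$$
*has all the properties of Theorem 3 and is sound on $N$ nodes.*

*Proof.* This $r$ corresponds to $\eta(u)=\lambda T/(u+T)$, which is admissible. We have $\rho=\lambda\ln(1+T)$ and $\eta_1<\lambda$. Hence $\rho+\eta_1<\lambda L$, and the first condition in (2) follows from $\lambda L/(1-\lambda)=\delta$.

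For $a+b\le N$, convexity and monotonicity give
$$\eta(2a)+\eta(2b)\ge2\eta(N)=\frac{2\lambda}{1+1/\ln N}.$$
The second condition in (2) therefore holds if
$$\frac\delta\epsilon\ge\frac{(1+1/\ln N)\,\delta\,(1/\lambda+L)}{\ln4}=\frac{(1+1/\ln N)(L+\delta+\delta L)}{\ln4}.$$
Now $L+\delta+\delta L\le(1+\delta)(L+1)$. For $N\ge3$ we have $L+1\le\ln T+2.3$ and $(\ln\ln N+2.3)/\ln N<2.2$. So
$$(1+1/\ln N)(L+1)\le\ln T+5.5<\ln T+4\ln4,$$
and the hypothesis suffices. ∎

Letting $\delta$ tend to zero and using Theorem 1, we obtain the boundary.

**Corollary 1.** *For $N\ge3$, let $\Lambda(N)$ be the infimum of $\delta/\epsilon$ over the constant thresholds for which every $N$-node graph without isolated nodes has an acceptable partition. Then*
$$\log_4N-\tfrac32\le\Lambda(N)\le\log_4N+\log_4\ln N+4 .$$
*The same bounds hold if we ask instead for a sound value function with all the properties of Theorem 3.*

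To leading order, the axioms of [3] thus cost nothing here, apart from the restriction on singletons explained in Remark R1.

### 4.3 One function for all graph sizes

The function of Theorem 4 depends on $N$, and Theorem 1 shows that no constant $\epsilon$ can serve all $N$. We now determine which decreasing sequences can.

**Theorem 5.** *For any thresholds $\delta$ and $\epsilon(\cdot)$, the following are equivalent.*

*(a) $\sum_n\epsilon(n)/n<\infty$.*

*(b) For some $c>0$, every graph without isolated nodes has an acceptable partition for the thresholds $\delta$ and $c\,\epsilon(\cdot)$.*

*(c) For some $c>0$, a single function $f_D$ is sound for these thresholds on graphs of every size.*

The condition fails for $\epsilon(n)=1/\ln(1+n)$, and holds for any higher power of the logarithm. In case (c), the threshold below which a small group is split from a large one depends only on the size of the small group.

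*Proof.* Put $\epsilon_j=\epsilon(2^j)$. By Cauchy condensation, (a) is equivalent to $\sum_j\epsilon_j<\infty$. Clearly (c) implies (b). By Theorem 1, (b) implies $\frac c2\sum_{j\ge1}\epsilon_j\le\delta$, and hence (a).

Assume (a). For a small $\lambda>0$, take
$$\eta(u)=\lambda\sum_{j\ge0}(\epsilon_j-\epsilon_{j+1})\frac{2^j}{u+2^j}.$$
This function is continuous, convex and strictly decreasing. We have $\eta_1\le\lambda\epsilon_0$ and
$$\rho=\lambda\sum_{j\ge0}(\epsilon_j-\epsilon_{j+1})\ln(1+2^j)\le\lambda\sum_{j\ge0}(j+1)(\epsilon_j-\epsilon_{j+1})=\lambda\sum_{j\ge0}\epsilon_j .$$
So for $\lambda$ small enough, $\eta$ is admissible and the first condition in (2) holds.

If $2^l\le a<2^{l+1}$, the terms with $j\ge l$ give $\eta(2a)\ge\lambda\epsilon_l/5\ge\lambda\epsilon(a)/5$. The second condition in (2) therefore holds for $c\,\epsilon(\cdot)$ and for all $N$, with $c=\lambda\ln2/(5(1+\rho+\eta_1))$. ∎

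## 5. Volumes instead of internal weights

Expander decompositions usually measure a set by its volume $v(X)=\sum_{i\in X}s_i$. In this section only, we redefine $\mu(X,Y)=\min\{v(X),v(Y)\}$ and keep $\epsilon$ constant. Cohesion then says that every community has conductance greater than $\epsilon$, with volumes taken in the whole graph. Volumes do not depend on the partition, and this allows a sharper answer.

**Theorem 6.** *With volumes in place of internal weights, the following hold.*

*(a) If $\delta<1/2$ and $\delta/\epsilon\le\log_4N-3/2$, then some connected graph on $N$ nodes has no acceptable partition.*

*(b) If $\delta/\epsilon\ge\log_4N+4$, then every graph on $N$ nodes without isolated nodes has an acceptable partition.*

For $\delta<1/2$, the smallest graph without isolated nodes and without an acceptable partition thus has $\Theta(4^{\delta/\epsilon})$ nodes.

*Proof.* (a) Take $d$ as at the end of the proof of Theorem 1, so that $\delta<\epsilon d/2$. Choose $\gamma\le\epsilon/2$ with $\delta<\gamma d<1/2$. Use the same graph, but give every link the weight $\gamma$.

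The links at a node $t$ now have total weight at most $2\gamma d<1$. We can therefore choose a positive weight for its leaf such that its block has volume exactly 1.

Lemma 1 still holds, because a singleton leaf sends its whole volume to one community and $\delta<1$. Steps 1 to 3 then go through. In Step 1, $w(X,Y)\le2\gamma\min\{|U_0|,|U_1|\}\le\epsilon\mu(X,Y)$. In Step 2, the backward links have total weight $\gamma d>\delta$. In Step 3, $w(X,Y)<\gamma n$ and $\mu(X,Y)\ge n$.

(b) We use a logarithmic potential that ignores very light nodes, with a correction for the volume ignored. For $y>0$ and $X\subseteq V$, let
$$v_y(X)=\sum_{i\in X:\,4Ns_i\ge y}s_i,\qquad\tau(y)=v(V)-v_y(V),\qquad\theta(y)=1+\frac{4\tau(y)}y .$$
We have $\tau(y)\le y/4$, so $1\le\theta\le2$. Moreover
$$\int_0^\infty\frac{\tau(y)}{y^2}\,dy=\sum_i\frac{s_i}{4Ns_i}=\frac14.\tag{3}$$
Define $\psi(C)=\int_{v(C)}^\infty v_y(C)\,\theta(y)\,dy/y$. For disjoint nonempty $X,Y$ with $a=v(X)\le b=v(Y)$, additivity of $v_y$ gives
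$$\Psi:=\psi(X)+\psi(Y)-\psi(X\cup Y)=\int_a^{a+b}v_y(X)\theta(y)\frac{dy}y+\int_b^{a+b}v_y(Y)\theta(y)\frac{dy}y .$$

For a lower bound, take any set $Z$ and any $y\le2v(Z)$, and put $\xi=2\tau(y)/y\le1/2$. Then $v_y(Z)\ge v(Z)-\tau(y)\ge v(Z)(1-\xi)$, so
$$v_y(Z)\,\theta(y)\ge v(Z)(1-\xi)(1+2\xi)\ge v(Z).$$
Apply this to $X$ on $[a,2a]$ and to $Y$ on $[b,a+b]$. Since $\ln(1+t)\ge t\ln2$ on $[0,1]$, we obtain
$$\Psi\ge a\ln2+b\ln(1+a/b)\ge a\ln4 .$$

For an upper bound, note that $v_y(X)\le a$, and that $v_y(X)=0$ for $y>4Na$. By (3), the first integral is at most $a(\ln(4N)+1)$. The second is at most $2b\ln(1+a/b)\le2a$. Altogether,
$$a\le\frac\Psi{\ln4}\le(\log_4N+3.2)\,a .$$

Put $\epsilon'=\delta/(\log_4N+3.2)$, which exceeds $\epsilon$, and take a partition maximizing
$$\sum_k\Big(w(c_k)+\frac{\epsilon'}{\ln4}\,\psi(c_k)\Big).$$
Splitting a community into loosely linked sets would increase this sum by at least $\epsilon'a-w(X,Y)>0$. Merging two tightly linked communities would increase it by at least $w(X,Y)-\delta a>0$. So the partition is acceptable. ∎

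The potential in (b) depends on the whole graph through $\theta$. It proves existence, but we make no locality claim for it.

## 6. Conclusion

Cohesion and separation ask only that a method make no obvious mistake on pairs of sets. We have shown that they nevertheless conflict, unless the two thresholds differ by a factor of about $\log_4N$. The conflict occurs within a single graph, so it cannot be avoided by leaving the framework of value functions. Above the boundary of Theorem 4, soundness is an additional axiom of the kind requested in [3]. It is compatible with continuity, scale invariance, 0-locality and consistency, and it rules out all affine functions.

Two questions remain open. First, for internal weights and a *fixed* $\delta$, Theorems 1 and 4 differ asymptotically by the factor $1+\delta$. For the definition of Hu et al., they show that the largest workable $\epsilon$ lies between $(2/3-o(1))/\log_4N$ and $(2+o(1))/\log_4N$, and we have not determined the constant. Second, recognizing a loosely linked split is a sparse cut problem, and we have not studied how well acceptable partitions can be approximated in polynomial time.

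## Appendix A. Proof of Lemma 2

We have $1\le r\le1+\rho$, which gives the bounds on $\Gamma$. It also shows that the $i$-th term of $\Gamma$ tends to zero with $z_i$, so $\Gamma$ is continuous. Homogeneity is clear. Since $r'(u)=-\eta(u)/u$ is negative and increasing, $r$ is decreasing and convex.

(i) Suppose first that all coordinates of $z$ are positive, and put $u_i=\|z\|/z_i$. Then
$$\frac{\partial\Gamma}{\partial z_j}=r(u_j)-u_jr'(u_j)+\sum_ir'(u_i)=r(u_j)+\eta(u_j)-\sum_i\frac{\eta(u_i)}{u_i}.$$
As $\sum_i1/u_i=1$, this derivative lies between $1-\eta_1$ and $1+\rho+\eta_1$. Integrating along a segment proves (i) for positive vectors. The general case follows by continuity.

(ii) By symmetry, assume that $a=\|z\|\le b=\|z'\|$. Let
$$q(u)=r(u)-r(2u)=\int_1^2\frac{\eta(uy)}y\,dy .$$
This function is convex and decreasing, and $q(u)>\eta(2u)\ln2$.

With $u_i=a/z_i$ and $u_i'=b/z_i'$, and with sums taken over the supports, the left side of (ii) equals
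$$\sum_iz_i\big[r(u_i)-r\big(u_i(1+b/a)\big)\big]+\sum_iz_i'\big[r(u_i')-r\big(u_i'(1+a/b)\big)\big].$$
The first bracket is at least $q(u_i)$, because $1+b/a\ge2$. The second is at least $(a/b)\,q(u_i')$, by convexity of $r$ on $[u_i',2u_i']$.

For the probability weights $z_i/a$, the mean of $u_i$ is the size of the support of $z$, which is at most $|X|$. Jensen's inequality therefore gives $\sum_iz_i\,q(u_i)\ge a\,q(|X|)$. In the same way, $\sum_iz_i'\,q(u_i')\ge b\,q(|Y|)$. The whole expression is thus at least $a\,(q(|X|)+q(|Y|))$, which proves (ii). ∎

## Appendix B. An unweighted version of Theorem 1

**Proposition 1.** *Let $\delta\le2$, and let $\epsilon\le1$ be constant. Some connected simple graph with unit weights and $O(4^{\delta/\epsilon}/\epsilon)$ nodes has no acceptable partition in the sense of Section 2.*

*Proof.* Put $\ell=\lceil2/\epsilon\rceil$, $d=\lfloor\delta\ell\rfloor+1$, $n=2^d$ and $E=n(\ell+d)$. We modify the graph of Theorem 1 in three ways:

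- Every link has weight 1.
- The block of $t$ consists of $t$ and $\ell$ private leaves.
- The hub and its leaf are replaced by a clique $K$ on $4E+1$ nodes, and the links to the hub end at distinct nodes of $K$.

There are exactly $E$ edges outside the clique. Since $d\le2\delta/\epsilon+3$ and $\ell+d=O(1/\epsilon)$, the number of nodes is as stated.

Suppose that $\sigma$ is acceptable. We claim that $K$ lies in one community. Otherwise, let the communities meeting $K$ do so in $k_1\ge\dots\ge k_p$ nodes, with $p\ge2$, and let the $i$-th of them contain $E_i$ edges outside the clique. For $i\ge2$, separation and $\delta\le2$ give
$$k_1k_i\le k_i(k_i-1)+2E_i .$$
Hence $k_1\le k_i(k_1-k_i+1)\le2E_i$. It follows that $|K|\le pk_1\le2(p-1)k_1\le4E$, a contradiction.

Let $H$ be the community containing $K$. The three steps in the proof of Theorem 1 now apply. In Step 1,
$$w(X,Y)\le2\min\{|U_0|,|U_1|\}\le\epsilon\ell\min\{|U_0|,|U_1|\}\le\epsilon\mu(X,Y).$$
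In Step 2, the first block outside $H$ has internal weight $\ell$ and sends $d>\delta\ell$ links to $H$. In Step 3, fewer than $n$ links join $K$ to its complement, while both sets have internal weight at least $n\ell\ge n/\epsilon$. So no acceptable partition exists. ∎
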